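\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[title]{appendix}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ds}{\delta_*}
\newcommand{\dGH}{d_{\mathrm{GH}}}

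\title{A lower bound for computing the Gromov--Hausdorff distance by conditional gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oles relaxed the Gromov--Hausdorff distance to a quadratic program over pairs of row-stochastic matrices, to be solved by conditional gradient descent with random restarts. We analyze this method, with exact line search and any fixed value $c>1$ of its parameter, on two copies of an $n$-point space whose distances are independent and uniform on $[1,2]$. The relaxation is exact on this input and the distance is $0$. Nevertheless, for every fixed $\eps>0$ and with high probability as $n\to\infty$, all of $\exp(n^{1-\eps})$ uniformly random restarts report at least $\frac12-o(1)$, however long they run.

In the same setting we determine how many correctly matched pairs must be planted in an otherwise uniform starting point for the method to succeed. There is a sharp threshold at an explicit multiple of $\sqrt{n\ln n}$. With the search restricted to doubly stochastic matrices, $O(\ln n)$ pairs suffice.
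\end{abstract}

\section*{Notation}
{\def\arraystretch{1.35}
\begin{tabular}{rp{0.78\textwidth}}
$\|\bA\|_p$, $\|\bA\|_{\mathrm{op}}$ & entrywise $p$-norm and spectral norm\\
$u\oplus v$ & matrix with entries $u_x+v_y$\\
$\one$, $\mathbf{e}_z$ & all-ones vector and $z$-th coordinate vector\\
w.h.p. & with probability tending to $1$ as $n\to\infty$\\
$C$ & positive constant that depends only on fixed parameters and may change between occurrences\\
$O(\cdot)$, $o(\cdot)$ & entrywise for matrices, and uniform over points and iterations\\
$u\asymp v$ & $v/C\le u\le Cv$
\end{tabular}}

\section{Introduction}

The Gromov--Hausdorff distance $\dGH(X,Y)$ between finite metric spaces is half of the least distortion of a pair of mappings $f:X\to Y$, $g:Y\to X$ \cite{KO99}. Oles \cite{Ole23} replaced the mappings with row-stochastic matrices, which form the \emph{bi-mapping polytope}, and the distortion with a quadratic function $\sigma_c$. He proved that for large $c$ the minimizers of $\sigma_c$ round to optimal mapping pairs, and observed that for isometric spaces any $c>1$ will do. To minimize $\sigma_c$ he used the Frank--Wolfe algorithm \cite{FW56} with random restarts, and he tested it on random spaces paired with their own copies.

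Since the distance is NP-hard to compute \cite{Sch17}, one expects the method to be slow on some inputs. This leaves open whether the guarantee for the minimizers extends to the algorithm on easy or typical inputs. We show that it does not extend to a space with independent uniform distances in $[1,2]$, paired with its copy. Here the isometry can be read off by matching equal distances. Yet for every fixed $c>1$, the starting points from which the algorithm ever finds it occupy w.h.p.\ at most an $\exp(-n^{1-\eps})$ fraction of the polytope (Theorem~\ref{thm:restarts}). No complexity assumption is involved.

The cause is the admission of non-bijective mappings, which is also what makes the relaxation exact. Near the center of the polytope, the best descent direction is a pair of nearly constant mappings. Each step in such a direction makes another one more attractive, and after $O(\ln n)$ steps the iterates enter a region that they never leave. One can counter this by planting $k$ correctly matched pairs, or \emph{seeds}, in the starting point. For the same spaces and fixed $c$, we find an explicit $k^*\asymp\sqrt{n\ln n}$ such that w.h.p.\ $(1+\eps)k^*$ seeds give the isometry in two iterations and $(1-\eps)k^*$ seeds never give it (Theorem~\ref{thm:seeds}).

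The closest earlier work is on matching correlated random graphs by the Frank--Wolfe algorithm over doubly stochastic matrices \cite{VCL15}. There, logarithmically many seeds suffice for a single linear assignment to recover the matching \cite{LFP14}. Fang, Sussman and Lyzinski \cite{FSL18} proved convergence in two iterations from convex combinations of permutations with $n^{1/2+\eps}$ correct pairs. They also observed a phase transition numerically, without proving failure below it. Our positive statements follow the arguments of these two papers, and our contribution is the proof of failure. The negative results of \cite{LFF16,MVVW26} are of a different kind, as they concern convex relaxations whose minimizer is itself wrong. A tendency of unconstrained marginals to become sparse was noted for the semi-relaxed Gromov--Wasserstein divergence in \cite{VFC22}. We know of no earlier lower bound on the number of restarts needed by the algorithm of \cite{Ole23}.

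Section~\ref{sec:setup} rewrites the objective and classifies the starting points. Section~\ref{sec:descent} follows the iterates until they are trapped. Section~\ref{sec:results} derives the two theorems and states their limits. The lemmas are proved in the appendix.

\section{Rewriting the relaxation}\label{sec:setup}

\subsection{The input and the algorithm}

Let $X=\{1,\dots,n\}$, and let the distances $d(x,y)$, $x<y$, be independent and uniform on $[1,2]$. The triangle inequality then holds automatically. This cube of metrics is known to approximate the polytope of all metrics of diameter at most $2$ \cite{KMPS21}. Let $Y$ be an isometric copy of $X$. Relabeling $Y$ only permutes the coordinates of the problem, so we take $Y=X$. Throughout, $c>1$ is fixed and $\ell=\ln c$.

The bi-mapping polytope $\cS$ consists of the pairs $\bS=(\bF,\bG)$ of row-stochastic $n\times n$ matrices. Its vertices are the mapping pairs $(f,g)$, and $\bR^\star=(\bI,\bI)$ is the isometry. Put
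$$\bP=\bP(\bS)=\frac{\bF+\bG^T}{n},$$
a non-negative matrix with total mass $2$ and entries at most $2/n$. The distortion of a vertex is the largest $|d(x,x')-d(y,y')|$ over $(x,y)$ and $(x',y')$ in the support of $\bP$. Multiplying out the blocks in the objective of \cite[Section 2.3]{Ole23} gives
\begin{equation}\label{eq:objective}
\sigma_c(\bS)=8n^2+2n^2\sum_{x,y,x',y'}P_{xy}P_{x'y'}\cosh\big(\ell\,(d(x,x')-d(y,y'))\big)\qquad(\bS\in\cS).
\end{equation}

A \emph{run} from $\bS_0$ is an infinite sequence in which $\bR_{t+1}$ is a vertex minimizing $\langle\,\cdot\,,\nabla\sigma_c(\bS_t)\rangle$, and $\bS_{t+1}$ minimizes $\sigma_c$ on the segment from $\bS_t$ to $\bR_{t+1}$. Ties may be broken in any way. We write $\bP_t=\bP(\bS_t)$.

The algorithm of \cite{Ole23} stops a run at some time, rounds to a nearest vertex by selecting a largest entry in each row, and reports half of its distortion. We say that a run \emph{succeeds} if $\bR^\star$ is a nearest vertex to $\bS_t$ for some $t\ge1$. A run that does not succeed thus misses the isometry under every stopping rule.

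\subsection{Centering the objective}

Let $m=\sinh(\ell/2)/(\ell/2)$ and define
$$M_{xy}=\cosh\big(\ell(d(x,y)-\tfrac32)\big)-m,\qquad N_{xy}=\sinh\big(\ell(d(x,y)-\tfrac32)\big).$$
Off the diagonal these entries have mean zero, and their variances are
$$s^2=\tfrac12\big(1+m\cosh\tfrac\ell2\big)-m^2,\qquad s_N^2=s^2+m^2-1.$$
We also use the positive constants
$$a=m-1,\qquad b=M_{xx}=\cosh\tfrac{3\ell}2-m,\qquad \Lambda=a+b,\qquad q=m-\tfrac1m.$$
Comparing power series in $\ell$ shows that $\Lambda\ge27a$. The variables $\xi_{xy}=M_{xy}+a$ lie in $[0,\Lambda]$, with $\xi_{xx}=\Lambda$ and
\begin{equation}\label{eq:smallball}
\Prob[\xi_{xy}\le u]\asymp\min\{1,\sqrt u\}\qquad(x\ne y,\ u>0).
\end{equation}

By the addition formula for $\cosh$, we have $\sigma_c(\bS)=8n^2(1+m^2)+2mn^2E(\bP)$, where
\begin{gather*}
E(\bP)=\langle\bP,\bQ(\bP)\rangle,\qquad \bQ(\bP)=(\bM\bP\one)\oplus(\bM\bP^T\one)+\bW(\bP),\\
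\bW(\bP)=\tfrac1m(\bM\bP\bM-\bN\bP\bN).
\end{gather*}
The linear maps $\bQ$ and $\bW$ are self-adjoint, and the entries of $\bQ(\bA)$ and $\bW(\bA)$ are $O(\|\bA\|_1)$. In the vertex $\bR_{t+1}=(f,g)$, the mapping $f$ selects a smallest entry in each row of $\bQ(\bP_t)$, and $g$ selects a smallest entry in each column.

The vector $\delta=\bM\one/n$ will drive the first iterations. Its extreme values have size
$$\ds=s\sqrt{2\ln n/n},$$
since the moderate deviation principle for bounded independent variables \cite[Theorem 3.7.1]{DZ98} gives, for either sign and fixed $u>0$,
\begin{equation}\label{eq:mdp}
\Prob[\pm\delta_x\ge u\ds]=n^{-u^2+o(1)}.
\end{equation}

\begin{restatable}{lemma}{lembasic}\label{lem:basic}
Fix $u\in(0,1)$. W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $\|\delta\|_\infty\le(1+o(1))\ds$, at most $n^{1-u^2/2}$ points have $|\delta_x|\ge u\ds$, and the average of the entries of $\delta$ is $O(\ds^2)$.
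\item[(b)] $\|\bM\|_{\mathrm{op}}$ and $\|\bN\|_{\mathrm{op}}$ are $O(\sqrt n)$. All entries of $\bN\one/n$, $\bM^2/n-s^2\bI$ and $\bN^2/n-s_N^2\bI$ are $O(\ds)$.
\item[(c)] Every vertex other than $\bR^\star$ has distortion at least $1-o(1)$, and $\bR^\star$ is the only minimizer of $\sigma_c$ on $\cS$.
\end{enumerate}
\end{restatable}

The barycenter of $\cS$, the isometry, and the pair of constant mappings with value $z$ correspond to
$$\bar\bP=\frac{2}{n^2}\one\one^T,\qquad \bP^\star=\frac2n\bI,\qquad \bC_z=\frac1n(\one\mathbf{e}_z^T+\mathbf{e}_z\one^T).$$
Lemma~\ref{lem:basic} yields
\begin{equation}\label{eq:three}
\begin{gathered}
\bQ(\bar\bP)=2\delta\oplus2\delta+O(\ds^2),\qquad \bQ(\bP^\star)=-2q\bI+O(\ds),\\
\bQ(\bC_z)=\bM\mathbf{e}_z\oplus\bM\mathbf{e}_z+O(\ds).
\end{gathered}
\end{equation}

\subsection{Cold and warm starts}

Information about the isometry appears in $\bQ$ as a negative multiple of $\bI$, which competes with $2\delta\oplus2\delta$. Accordingly, let
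$$\err_\lambda(\bS)=\big\|\bQ(\bP)-2\delta\oplus2\delta+2\lambda\ds\bI\big\|_\infty.$$
Fix $\eps\in(0,\frac1{10}]$. We call $\bS$
\begin{itemize}
\item \emph{$\eps$-cold} if $\err_\lambda(\bS)\le n^{-1/2-\eps}$ for some $\lambda\in[0,1-\eps]$, $\tr\bP\le n^{-1/3}$, and $F_{xx}\le n^{-1/2}$ for at least half of the points $x$;
\item \emph{$\eps$-warm} if $\err_\lambda(\bS)\le\lambda n^{-1/2}$ for some $\lambda\ge1+\eps$.
\end{itemize}

The \emph{start with $k$ seeds}, denoted $\bS^{(k)}$, has $\bF=\bG$ block-diagonal, with the $k\times k$ identity as one block and all entries of the other block equal to $1/(n-k)$. In particular, $\bS^{(0)}$ is the barycenter. The seeds affect only the starting point and are not held fixed during the run. Put
$$k^*=\frac{n\ds}{q}=\frac sq\sqrt{2n\ln n}.$$

\begin{restatable}{lemma}{lemstarts}\label{lem:starts}
W.h.p.\ the space $X$ has the following properties.
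\begin{enumerate}
\item[(a)] A uniformly random $\bS_0\in\cS$ is $\eps$-cold with $\lambda=0$, except with probability at most $\exp(-n^{1-2\eps}/C)$. The same holds if each row of $\bS_0$ is obtained by normalizing independent uniform variables on $[0,1]$.
\item[(b)] For all $0\le k\le n/2$, we have $\err_{k/k^*}(\bS^{(k)})\le C(\sqrt{k\ln n}+\ln n)/n$.
\end{enumerate}
\end{restatable}

Warm starts are handled by a two-step argument like the one in \cite{FSL18}.

\begin{restatable}{lemma}{lemwarm}\label{lem:warm}
W.h.p.\ every run from every $\eps$-warm start has $\bS_2=\bR^\star$.
\end{restatable}

\section{Following the descent}\label{sec:descent}

\subsection{A greedy sequence}

Suppose that $\bP_t$ were proportional to $\bar\bP+\sum_{j\le t}w_j\bC_{z_j}$. By \eqref{eq:three}, $\bQ(\bP_t)$ would be close to a multiple of $v_t\oplus v_t$, where
$$v_t(y)=2\delta_y+\sum_{j\le t}w_jM_{yz_j}.$$
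All rows and columns would then prefer the same point. This suggests the following definition, which involves only $X$. Given $z_1,\dots,z_t$ and $w_1,\dots,w_t$, let $z_{t+1}$ minimize $v_t$ over $X\setminus\{z_1,\dots,z_t\}$, put
$$\tau_t=\sum_{j\le t}w_j,\qquad h_t=a\tau_t+2\ds,\qquad p_t=-v_t(z_{t+1}),\qquad \varphi_t=\sum_{i,j\le t}w_iw_jM_{z_iz_j},$$
and let
\begin{equation}\label{eq:recursion}
w_{t+1}=\frac{(1+\tau_t)p_t+\varphi_t}{(1+\tau_t)b+p_t}.
\end{equation}
This formula will turn out to describe the line search. Fix a constant $\bar\tau\ge1$ such that
\begin{equation}\label{eq:taubar}
-a\tau^2+\Lambda\tau^{3/2}\le-\tfrac45a(1+\tau)^2\qquad\text{for all }\tau\ge\bar\tau,
\end{equation}
and end the sequence at the first time $T$ with $\tau_T\ge\bar\tau$.

The entry $M_{yz}$ is smallest when $d(y,z)=\frac32$. The sequence therefore searches greedily for nearly equilateral sets, which play the role of cliques in the Motzkin--Straus program \cite{MS65}. Its weights grow geometrically.

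\begin{restatable}{lemma}{lemgreedy}\label{lem:greedy}
There is a constant $\beta\in(0,\eps]$ such that w.h.p.\ the sequence is well defined, $T=O(\ln n)$, and the following hold for all $t<T$.
\begin{enumerate}
\item[(a)] $p_t=(1+o(1))h_t$, $\ w_{t+1}\asymp h_t$, and $\sum_{j\le t}w_j\xi_{z_{t+1}z_j}=o(h_t)$.
\item[(b)] $\varphi_T/(1+\tau_T)^2\le-\frac45a+o(1)$.
\item[(c)] At most $n^{1-\beta}$ points $x$ satisfy $v_t(x)\le v_t(z_{t+1})+(2-\eps)\ds+e^{-\sqrt{\ln n}}h_t$.
\end{enumerate}
\end{restatable}

\subsection{Collapse of the iterates}

To pass from the greedy sequence to actual runs, we need it to withstand polynomially small errors. First, such errors are amplified only by a factor $n^{o(1)}$.

\begin{restatable}{lemma}{lemstable}\label{lem:stable}
Fix $\gamma>0$ and assume the conclusions of Lemma~\ref{lem:greedy}. Let $t\le T$, and let $w'_1,\dots,w'_t$ satisfy
$$w'_{j+1}=\frac{(1+\tau'_j)p'_j+\varphi'_j+O(n^{-\gamma}h_j)}{(1+\tau'_j)b+p'_j+O(n^{-\gamma})}\qquad(0\le j<t),$$
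where the primed quantities are computed from $w'$ and the original points $z_1,\dots,z_t$. Then $|w'_j/w_j-1|\le n^{-\gamma+o(1)}$ for all $j\le t$.
\end{restatable}

Second, each point of the sequence is selected by a clear margin, also over the points selected before it. The proof uses log-concavity together with the leave-one-out device, which is familiar from other analyses of non-convex iterations \cite{MWCC20}.

\begin{restatable}{lemma}{lemmargin}\label{lem:margin}
Fix $\alpha\in(0,\frac14)$. W.h.p.\ $v_t(y)\ge v_t(z_{t+1})+n^{-\alpha}h_t$ for all $t<T$ and all $y\in X\setminus\{z_{t+1}\}$.
\end{restatable}

As a result, all cold starts lead through the same points $z_1,\dots,z_T$ and into the set
$$\cT_\alpha=\Big\{\bS\in\cS:\ \tr\bP\le n^{-\alpha},\ \ E(\bP)\le-\tfrac32a\Big\}.$$

\begin{restatable}{lemma}{lemcollapse}\label{lem:collapse}
Let $\beta$ be as in Lemma~\ref{lem:greedy}. W.h.p.\ every run from every $\eps$-cold start has $\bS_T\in\cT_{\beta/2}$. Moreover, for $1\le t\le T$, each mapping of $\bR_t$ sends all but at most $n^{1-\beta}$ points to $z_t$, and $\bR^\star$ is not a nearest vertex to $\bS_t$.
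\end{restatable}

\subsection{An invariant region}

After time $T$ we no longer track the iterates, and argue about all points of $\cT_\alpha$ at once. A low value of $E$ with a small trace forces both soft mappings to place much of their mass on a few points.

\begin{restatable}{lemma}{lemheavy}\label{lem:heavy}
Fix $\alpha\in(0,\frac1{20}]$. W.h.p., for every $(\bF,\bG)\in\cT_\alpha$, each of $\bF$ and $\bG$ has at least four columns with sum at least $n^{1-\alpha/10}$.
\end{restatable}

These columns spread out the entries in each row and column of $\bQ$, so that very few diagonal entries can be minimal.

\begin{restatable}{lemma}{lemtrap}\label{lem:trap}
Fix $\alpha\in(0,\frac1{20}]$. W.h.p.\ no run leaves $\cT_\alpha$ after entering it, and $\bR^\star$ is not a nearest vertex to any point of $\cT_\alpha$.
\end{restatable}

Lemmas~\ref{lem:collapse} and~\ref{lem:trap} with $\alpha=\beta/2$ give the following.

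\begin{corollary}
W.h.p.\ no run from any $\eps$-cold start succeeds.
\end{corollary}

\section{Restarting and seeding}\label{sec:results}

\subsection{Random restarts}

By Lemma~\ref{lem:starts}(a) and the corollary, a random start admits a successful run with probability at most $\exp(-n^{1-2\eps}/C)$, where $\eps$ can be taken arbitrarily small.

For a bound in the other direction, let $\theta=2\ds/q$. If $\bS$ is $\eps$-cold with $\lambda=0$, then \eqref{eq:three} shows that $(1-\theta)\bS+\theta\bR^\star$ is $\eps$-warm with $\lambda=2$. Since $\cS$ has dimension $2n(n-1)$, these warm starts have relative volume $(1-o(1))(1-\theta)^{2n(n-1)}$. Together with Lemmas~\ref{lem:warm} and~\ref{lem:basic}(c) and a union bound over the restarts, this proves our first result.

\begin{theorem}\label{thm:restarts}
Fix $c>1$ and $\eps\in(0,1)$. Let $X$ have $n$ points with independent uniform distances in $[1,2]$, and let $Y$ be its copy. W.h.p.\ the relative volume $\pi(X)$ of the starts in $\cS$ that admit a successful run satisfies
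$$\exp\big(-Cn^{3/2}\sqrt{\ln n}\big)\le\pi(X)\le\exp\big(-n^{1-\eps}\big).$$
If at most $\exp(n^{1-\eps})$ runs are made from uniformly random starts, then w.h.p.\ every estimate obtained by rounding any iterate $\bS_t$, $t\ge1$, of any of them is at least $\frac12-o(1)$, while $\dGH(X,Y)=0$.
\end{theorem}

For scale, every mapping pair whatsoever gives an estimate of at most $1$. By Lemma~\ref{lem:starts}(a), the last assertion also holds for starts generated by normalizing uniform entries.

\subsection{Seeded starts}

By Lemma~\ref{lem:starts}(b), $\bS^{(k)}$ is $\eps$-cold for $k\le(1-\eps)k^*$ and $\eps$-warm for $(1+\eps)k^*\le k\le n/2$. The corollary and Lemma~\ref{lem:warm} decide these two cases.

The point $\bS^{(k)}$ also belongs to the Birkhoff polytope $\mathcal{B}=\{(\bF,\bG)\in\cS:\bG=\bF^T\}$, whose vertices are the bijections. On $\mathcal{B}$ the inner product of $\bP$ with $2\delta\oplus2\delta$ is constant, so this term does not affect the descent direction. If $k\ge C\ln n$, Lemma~\ref{lem:starts}(b) shows that each row of $\bQ(\bP_0)-2\delta\oplus2\delta$ has its strict minimum on the diagonal. The first direction over $\mathcal{B}$ is then $\bR^\star$, and the line search reaches it by Lemma~\ref{lem:basic}(c). We have proved our second result.

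\begin{theorem}\label{thm:seeds}
Fix $c>1$ and $\eps\in(0,1)$, let $X$ and $Y$ be as in Theorem~\ref{thm:restarts}, and let $k^*=\frac sq\sqrt{2n\ln n}$. W.h.p.\ the following hold for all $0\le k\le n/2$.
\begin{enumerate}
\item[(a)] If $k\le(1-\eps)k^*$, no run from $\bS^{(k)}$ succeeds.
\item[(b)] If $k\ge(1+\eps)k^*$, every run from $\bS^{(k)}$ reaches the isometry within two iterations.
\item[(c)] If $k\ge C\ln n$, the same algorithm applied to $\sigma_c$ over $\mathcal{B}$ reaches the isometry from $\bS^{(k)}$ in one iteration.
\end{enumerate}
\end{theorem}

\subsection{The role of $c$ and the scope of the bounds}

In \cite[Section 3.3]{Ole23}, lowering $c$ is proposed as a way to make solutions easier to discover. For our spaces, no fixed choice of $c$ removes the obstruction, and neither does any fixed finite list of choices. The constant in the threshold does not even vanish as $c\to1$. In that limit $s\sim\ell^2/\sqrt{720}$ and $q\sim\ell^2/12$, so $k^*/\sqrt{n\ln n}\to\sqrt{2/5}$.

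The theorems are asymptotic, and we make no claim about spaces of a few hundred points. They do not cover $c$ growing with $n$, as it does in the general exactness guarantee of \cite{Ole23}. Nor do they cover other step-size rules, or the point clouds and graph metrics in the experiments of that paper. The order of $\ln(1/\pi(X))$ between the two bounds of Theorem~\ref{thm:restarts} remains open.

\begin{appendices}
\section{Proofs}

Besides the inequalities of Hoeffding, Chernoff and McDiarmid, we use the following facts.
\begin{itemize}
\item Decreasing events of independent variables are positively correlated (Harris's inequality).
\item If each of a family of independent variables affects at most two of the events $A_i$, then $\Prob[\bigcap_iA_i]\le\prod_i\Prob[A_i]^{1/2}$ \cite{Fin92}.
\item Marginals of log-concave functions are log-concave \cite{Pre73}. Hence a convex function of a uniform point of a cube has a log-concave distribution function.
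\item For $n$ independent samples from a distribution on $\mathbb{R}^j$, the empirical and true probabilities of all half-spaces differ by at most $u$, except with probability $8(n+1)^{j+1}e^{-nu^2/32}$ (the Vapnik--Chervonenkis inequality, see \cite[Chapters 12--13]{DGL96}).
\end{itemize}
Each proof after the first assumes the conclusions of the lemmas proved before it, and $n$ is always large.

\lembasic*
\begin{proof}
The first two claims of (a) follow from \eqref{eq:mdp} by a union bound and Markov's inequality. The third claim and the entrywise bounds in (b) follow from Hoeffding's inequality. The spectral bounds are the usual ones for symmetric matrices with independent, bounded, centered entries \cite[Section 4.4]{Ver18}, as the diagonals contribute $O(1)$.

For (c), a vertex has distortion at least $1$ unless $f$ is a permutation and $g=f^{-1}$. A permutation $f$ that moves $j\ge2$ points moves at least $j(n-2)/2$ unordered pairs. We can thus find at least $j(n-2)/6$ pairs that, together with their images, are all distinct. For fixed $\eta\in(0,1)$, the distortion is therefore at most $1-\eta$ with probability at most $(1-\eta^2)^{j(n-2)/6}$. There are at most $n^j$ such permutations, and the sum over $j$ is $o(1)$.

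Finally, by \eqref{eq:objective}, $\bS$ is a minimizer exactly when the support of $\bP$ has zero distortion. Every vertex in a convex decomposition of such an $\bS$ has zero distortion and so equals $\bR^\star$.
\end{proof}

\lemstarts*
\begin{proof}
(a) Let $\|\bA\|_\infty\le1$. Then $n\langle\bA,\bP_0-\bar\bP\rangle$ is a sum of $2n$ independent terms $\langle\omega,\mathbf{r}\rangle$, one for each row $\mathbf{r}$ of $\bF_0$ and $\bG_0$, where $\omega$ has zero sum and $\|\omega\|_\infty\le2$.

A uniform row is $\mathbf{r}=\mathbf{y}/\|\mathbf{y}\|_1$, where $\mathbf{y}$ has independent standard exponential entries, and $\mathbf{r}$ is independent of $\|\mathbf{y}\|_1$. For $|\theta|\le n/4$, Jensen's inequality gives
$$\mathbb{E}\,e^{\theta\langle\omega,\mathbf{r}\rangle}\le\mathbb{E}\,e^{\theta\langle\omega,\mathbf{y}\rangle/n}=\prod_i\big(1-\theta\omega_i/n\big)^{-1}\le e^{4\theta^2/n}.$$
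Hence $\Prob\big[|\langle\bA,\bP_0-\bar\bP\rangle|>u\big]\le2e^{-n^2u^2/32}$ for $0<u\le1$.

If $\mathbf{y}$ instead has uniform entries, replace $\|\mathbf{y}\|_1$ by $\max\{\|\mathbf{y}\|_1,n/4\}$. This changes some row with probability at most $2ne^{-n/8}$. The modified terms have mean zero by exchangeability, and change by $O(1/n)$ when one entry of $\mathbf{y}$ changes. McDiarmid's inequality then gives the tail bound $2e^{-n^2u^2/C}$.

Apply these bounds with $u=n^{-1/2-\eps}/C$ to $\tr\bP_0$ and to the $n^2$ entries of $\bQ(\bP_0)$, all of which are linear forms with bounded coefficients. By \eqref{eq:three} we obtain $\err_0(\bS_0)\le n^{-1/2-\eps}$ and $\tr\bP_0\le n^{-1/2-\eps}$. The latter leaves at most $n^{1-\eps}$ diagonal entries of $\bF_0$ above $n^{-1/2}$.

(b) All row and column sums of $\bP=\bP(\bS^{(k)})$ equal $2/n$, so $\bQ(\bP)=2\delta\oplus2\delta+\bW(\bP)$. By Hoeffding's inequality, w.h.p.\ the following estimates hold for all $k,x,y$. The sums $\sum_{i>k}M_{xi}$ and $\sum_{i>k}N_{xi}$ are $O(\sqrt{n\ln n})$, so the uniform block contributes $O(\ln n/n)$ to $W_{xy}$. The identity block contributes
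$$\frac2{mn}\sum_{i\le k}(M_{xi}M_{yi}-N_{xi}N_{yi})=-\frac{2qk}{n}I_{xy}+O\Big(\frac{\sqrt{k\ln n}}n\Big).$$
It remains to note that $qk/n=(k/k^*)\ds$.
\end{proof}

\lemwarm*
\begin{proof}
Both mappings of $\bR_1$ fix every $x$ with $\delta_x+\|\delta\|_\infty<\lambda(\ds-n^{-1/2})$. If $\lambda\ge3$, this holds for all $x$. Then $\bR_1=\bR^\star$, and $\bS_1=\bS_2=\bR^\star$ by Lemma~\ref{lem:basic}(c).

If $1+\eps\le\lambda<3$, it holds whenever $\delta_x\le\eps\ds/2$, hence for all but $o(n)$ points. Thus $\|\bP(\bR_1)-\bP^\star\|_1=o(1)$. Since also $\bQ(\bP_0)=o(1)$,
$$E\big((1-\gamma)\bP_0+\gamma\bP(\bR_1)\big)=-4q\gamma^2+o(1)\qquad(0\le\gamma\le1).$$
The line search takes $\gamma=1-o(1)$, so $\bQ(\bP_1)=-2q\bI+o(1)$ by \eqref{eq:three}. Therefore $\bS_2=\bR_2=\bR^\star$.
\end{proof}

The analysis of the greedy sequence needs some preparation. Suppose that $w_1,\dots,w_t>0$, $\tau_t<\bar\tau$ and $p_t=(1+o(1))h_t$. Since $-a\tau_t^2\le\varphi_t\le b\tau_t^2$ and $a\tau_t\le h_t$, formula \eqref{eq:recursion} gives
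\begin{equation}\label{eq:growth}
\frac{(1-o(1))h_t}{b(1+Ch_t)}\le w_{t+1}\le Ch_t.
\end{equation}
Fix $B$, depending only on $c$, such that \eqref{eq:growth} implies $2h_t/B\le w_{t+1}\le Bh_t/2$.

Call an arbitrary sequence $w=(w_1,\dots,w_t)$, $t\ge0$, \emph{admissible} if its own $\tau_j$ and $h_j$ satisfy $\tau_t\le2\bar\tau$ and $h_{j-1}/B\le w_j\le Bh_{j-1}$ for all $j\le t$. With $\kappa=\min\{1,\ln(1+a/B)\}$, an admissible sequence has
\begin{equation}\label{eq:geometric}
e^{\kappa}\le h_j/h_{j-1}\le1+aB,\qquad t=O(\ln n).
\end{equation}
For points $z_1,\dots,z_t,y$ put
$$D(y)=2\delta_y+3\ds+\sum_{j\le t}w_j\xi_{yz_j}.$$
When $w$ and these points are deterministic and the points are distinct, the distribution function $\Psi_w$ of $D(y)$ depends only on $w$. It is continuous. It is also log-concave, because $D(y)$ is a convex function of the $n-1$ distances from $y$. Define $r_w$ by $\Psi_w(r_w)=\ln^4n/n$.

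\begin{lemma}\label{lem:quantile}
Fix $\eta\in(0,\frac12)$ and $\alpha>0$, and let $L=\lfloor\eta\sqrt{\ln n}\rfloor$. The following hold uniformly over admissible $w=(w_1,\dots,w_t)$.
\begin{enumerate}
\item[(a)] $r_w\le(1+2\eta)\ds+Ce^{-\kappa L}h_t$.
\item[(b)] $\Psi_w(n^{-\alpha}h_t)\le n^{-3/2}$. In particular, $r_w\ge n^{-\alpha}h_t$.
\item[(c)] $\Psi_w(u+u')\le\Psi_w(u)\exp(Cu'\ln^2n/u)$ for all $u,u'>0$.
\item[(d)] If $t\ge1$ and $w^-=(w_1,\dots,w_{t-1})$, then $\Psi_w(Cr_{w^-})\ge\ln^3n/n$.
\item[(e)] W.h.p., simultaneously for all admissible $w$, all distinct $z_1,\dots,z_t$ and all $u$ with $\Psi_w(u)\ge\ln^3n/n$, some $y\notin\{z_1,\dots,z_t\}$ has $D(y)\le u+1/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the event that $\delta_y\le-(1-\eta)\ds$ and $\xi_{yz_j}\le e^{-L}$ for all $j>t-L$. These conditions are decreasing in the variables $\xi_{yx}$. By Harris's inequality, \eqref{eq:smallball} and \eqref{eq:mdp}, the event has probability at least $n^{-(1-\eta)^2-\eta^2/2-o(1)}>\ln^4n/n$. By \eqref{eq:geometric}, the weights with $j\le t-L$ sum to at most $Ce^{-\kappa L}h_t$. So on this event $D(y)$ is at most the stated bound.

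(b) The event $\delta_y\le-\frac54\ds$ has probability $n^{-25/16+o(1)}$. Outside it,
$$D(y)\ge\tfrac12\ds+\sum_jw_j\xi_{yz_j}.$$
Then $D(y)\le n^{-\alpha}h_t$ forces $h_t\ge n^\alpha\ds/2$, so $t\ge\lceil4/\alpha\rceil$ by \eqref{eq:geometric}. It also forces $\xi_{yz_j}=O(n^{-\alpha})$ for the last $\lceil4/\alpha\rceil$ indices $j$, which has probability $O(n^{-2})$.

(c) We have $D(y)\le0$ if $\delta_y\le-2\ds$ and all $\xi_{yz_j}\le1/n$. As in (a), this gives $\ln\Psi_w(0)\ge-C\ln^2n$. The concave function $\ln\Psi_w\le0$ therefore has slope at most $C\ln^2n/u$ to the right of $u$.

(d) The variable $D'=2\delta_y+3\ds+\sum_{j<t}w_j\xi_{yz_{j+1}}$ has distribution function $\Psi_{w^-}$. Since $w_1\le C\ds$ and $w_{j+1}\le Cw_j$, we have $D(y)\le CD'$ unless $\delta_y\le-\frac54\ds$. Thus $\Psi_w(Cr_{w^-})\ge\ln^4n/n-n^{-3/2}$.

(e) Round the weights up to multiples of $n^{-2}$. This replaces $D$ by a variable $D^+$ with $D\le D^+\le D+1/n$, whose quantile $u^+$ at level $\ln^3n/n$ satisfies $u^+\le u+1/n$. Fix the rounded weights and the points $z_j$. Each distance affects at most two of the events $\{D^+(y)>u^+\}$, $y\notin\{z_1,\dots,z_t\}$. So all of them occur with probability at most $(1-\ln^3n/n)^{(n-t)/2}$. A union bound over the $e^{O(\ln^2n)}$ choices finishes the proof.
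\end{proof}

For the greedy sequence at time $t$ we write $D_t$ and $r_t$ for $D$ and $r_w$. Note that $D_t=v_t+h_t+\ds$, and that by Lemma~\ref{lem:basic}(a)
\begin{equation}\label{eq:Dlower}
D_t(y)\ge(1-o(1))\ds+\sum_{j\le t}w_j\xi_{yz_j}\qquad\text{for all }y\in X.
\end{equation}

\lemgreedy*
\begin{proof}
(a) Suppose inductively that $(w_1,\dots,w_t)$ is admissible and $\tau_t<\bar\tau$. By Lemma~\ref{lem:quantile}(a,e), for every fixed $\eta$,
\begin{equation}\label{eq:Dupper}
D_t(z_{t+1})\le r_t+1/n\le(1+2\eta)\ds+Ce^{-\kappa L}h_t.
\end{equation}
Hence $D_t(z_{t+1})\le\ds+o(h_t)$. Comparison with \eqref{eq:Dlower} gives $\sum_jw_j\xi_{z_{t+1}z_j}=o(h_t)$ and $p_t=h_t+\ds-D_t(z_{t+1})=(1+o(1))h_t$. Now \eqref{eq:growth} applies and continues the induction. By \eqref{eq:geometric}, $T=O(\ln n)$. Also $\tau_T=O(1)$.

(b) By (a), $\varphi_t=-a\tau_t^2+\Lambda\sum_{j\le t}w_j^2+o(1)$ for $t\le T$. Let $\omega_t=\max_{j\le t}w_j$ and $\omega_0=0$. Substitution into \eqref{eq:recursion} gives
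$$w_{t+1}=\frac{a\tau_t+\Lambda\sum_{j\le t}w_j^2}{b+\Lambda\tau_t}+o(1)\le\frac a\Lambda+\omega_t+o(1)\le\omega_t+\frac12.$$
Thus $\omega_{t+1}^2-\omega_t^2\le w_{t+1}$. Summing, $\omega_T^2\le\tau_T$ and so $\sum_{j\le T}w_j^2\le\tau_T^{3/2}$. Now use \eqref{eq:taubar}.

(c) By \eqref{eq:Dupper} with $\eta=\eps/8$, every point $x$ in question satisfies
$$2\delta_x+\tfrac34\eps\ds+\sum_{j\le t}w_j\xi_{xz_j}\le Ce^{-\kappa L}h_t.$$
At most $n^{1-\eps^2/32}$ points have $\delta_x\le-\eps\ds/4$. For any other such point,
$$\tfrac14\eps\ds+\sum_{j\le t}w_j\xi_{xz_j}\le Ce^{-\kappa L}h_t.$$
Let $L'\asymp\sqrt{\ln n}$ be the largest integer with $(1+aB)^{L'}\le e^{\kappa L/2}$. By \eqref{eq:geometric}, the last inequality forces $t\ge L'$, and $\xi_{xz_j}\le Ce^{-\kappa L/2}$ for the last $L'$ indices $j$.

For a fixed set $Z$ of $L'$ points, the events that $\xi_{xz}\le Ce^{-\kappa L/2}$ for all $z\in Z$ are independent over $x\notin Z$. Each has probability at most $(Ce^{-\kappa L/4})^{L'}\le n^{-2\beta}$, for a sufficiently small constant $\beta\le\eps^2/64$. By Chernoff's inequality and a union bound over $Z$, w.h.p.\ at most $2n^{1-2\beta}$ of them occur for every $Z$. The total count is at most $3n^{1-2\beta}+L'\le n^{1-\beta}$.
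\end{proof}

\lemstable*
\begin{proof}
Let $\varrho_j=\max_{i\le j}|w'_i/w_i-1|$ with $\varrho_0=0$, and suppose that $\varrho_j\le\frac12$. Since $|M_{xy}|\le a+\xi_{xy}$, Lemma~\ref{lem:greedy}(a) gives
$$|p'_j-p_j|\le(1+o(1))\varrho_jh_j,\qquad|\varphi'_j-\varphi_j|\le C\varrho_jh_j^2,\qquad|\tau'_j-\tau_j|\le C\varrho_jh_j.$$
Write \eqref{eq:recursion} as
$$\Phi(p,\varphi,\tau)=\frac{p+\varphi/(1+\tau)}{b+p/(1+\tau)}.$$
In the region $0\le p\le2h_j$, $|\varphi|\le Ch_j^2$, $\tau\ge0$, its partial derivatives are at most $(1+Ch_j)/b$, $\ 1/b$ and $Ch_j^2$ in absolute value. Therefore
$$|w'_{j+1}-w_{j+1}|\le(1+o(1)+Ch_j)\frac{\varrho_jh_j}{b}+Cn^{-\gamma}h_j.$$
Dividing by the lower bound in \eqref{eq:growth}, we get
$$\varrho_{j+1}\le(1+o(1)+Ch_j)\varrho_j+Cn^{-\gamma}.$$
As $T=O(\ln n)$ and $\sum_{j<T}h_j=O(1)$, the product of all the factors is $n^{o(1)}$. So $\varrho_j\le n^{-\gamma+o(1)}$, which also justifies the assumption $\varrho_j\le\frac12$.
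\end{proof}

\lemmargin*
\begin{proof}
Call step $t$ \emph{clean} if
\begin{enumerate}
\item[(i)] the claimed inequality holds for all $y\notin\{z_1,\dots,z_{t+1}\}$, and
\item[(ii)] $\xi_{z_{t+1}z_j}\ge(\ln n)^{-20}\min\{1,r_t/w_j\}$ for all $j\le t$.
\end{enumerate}
We first show that w.h.p.\ all steps $t<T$ are clean.

\emph{Leaving out a point.} For each $y$, construct the greedy sequence on $X\setminus\{y\}$ with $\delta_x-M_{xy}/n$ in place of $\delta_x$, for as long as it is defined and its weights are admissible. Mark its quantities with a tilde. They are independent of the distances from $y$. At time $t$ put
$$\tilde u=\tilde D_t(\tilde z_{t+1}),\qquad\tilde r=r_{(\tilde w_1,\dots,\tilde w_t)},\qquad\theta=2n^{-\alpha}\tilde h_t,\qquad V=2\delta_y+3\ds+\sum_{j\le t}\tilde w_j\xi_{y\tilde z_j}.$$

Suppose that $t<T$ is the first step that is not clean, and take $y=z_{t+1}$. By induction on $j\le t$, we have $\tilde z_j=z_j$ and $|\tilde w_j/w_j-1|\le n^{-1/3}$. Indeed, while the points agree, the bound on the weights follows from Lemma~\ref{lem:stable} with $\gamma=\frac12$. It implies that the tilde weights are admissible and that $\tilde v_j=v_j+O(n^{-1/3}h_j)$. For $j<t$, property (i) then gives $\tilde z_{j+1}=z_{j+1}$.

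It follows that $V$, $\tilde u$ and $\tilde r$ are within $O(n^{-1/3}h_t)$ of $D_t(y)$, of the minimum of $D_t$ outside $\{z_1,\dots,z_{t+1}\}$, and of $r_t$, respectively. By \eqref{eq:Dupper} and Lemma~\ref{lem:quantile}(b), one of the following events occurs:
\begin{align*}
A_0&:\quad V\le\tilde r+\theta\ \text{ and }\ |V-\tilde u|\le\theta,\\
A_j&:\quad V\le\tilde r+\theta\ \text{ and }\ \xi_{y\tilde z_j}\le\zeta_j:=2(\ln n)^{-20}\min\{1,\tilde r/\tilde w_j\}\qquad(1\le j\le t).
\end{align*}

\emph{Bounding these events.} Now let $y$ and $t$ be deterministic, and condition only on the distances that do not involve $y$. Then $V$ has distribution function $\Psi=\Psi_{(\tilde w_1,\dots,\tilde w_t)}$. Let $\omega=\tilde r/\ln^3n$. By Lemma~\ref{lem:quantile}(b,c), we have $\tilde r\ge n^{-\alpha/2}\tilde h_t$, hence $\theta=o(\omega)$, and
$$\Psi(\tilde r+2\omega)\le2\ln^4n/n.$$

The event $A_0$ is empty unless $\tilde u\le\tilde r+2\theta$. If $\tilde u+\theta\le n^{-\alpha/2}\tilde h_t$, its probability is at most $n^{-3/2}$ by Lemma~\ref{lem:quantile}(b). Otherwise Lemma~\ref{lem:quantile}(c) gives
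$$\Prob[A_0]\le\Psi(\tilde u+\theta)-\Psi(\tilde u-\theta)\le\Psi(\tilde r+2\omega)\,\frac{C\theta\ln^2n}{\tilde u-\theta}\le Cn^{-1-\alpha/2}\ln^6n.$$

For $A_j$, write $V=V^\circ+(\tilde w_j+2/n)\xi$, where $\xi=\xi_{y\tilde z_j}\ge0$ is independent of $V^\circ$. Then
$$\Prob[V^\circ\le\tilde r+\omega]\ \Prob[\xi\le\omega/(2\tilde w_j)]\le\Psi(\tilde r+2\omega),$$
and by \eqref{eq:smallball}
$$\Prob[A_j]\le\Prob[V^\circ\le\tilde r+\omega]\ \Prob[\xi\le\zeta_j]\le\frac{2\ln^4n}{n}\cdot C(\ln n)^{-17/2}.$$
The sum of these bounds over the $n$ choices of $y$ and the $O(\ln^2n)$ choices of $t$ and $j$ is $o(1)$. So w.h.p.\ all steps are clean.

\emph{Previously selected points.} It remains to treat $y=z_j$ with $1\le j\le t$. Take $\eta=\min\{\frac14,\Lambda/(2B)\}$ in Lemma~\ref{lem:quantile}, so that $\Lambda w_j\ge4\eta\ds$.

If $h_t\le e^{\kappa L/2}\ds$, then \eqref{eq:Dupper} and \eqref{eq:Dlower} give
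$$D_t(z_{t+1})+n^{-\alpha}h_t\le(1+2\eta+o(1))\ds<(1+4\eta-o(1))\ds\le D_t(z_j).$$

If $h_t>e^{\kappa L/2}\ds$, then $r_{t-1}\le Ce^{-\kappa L/2}h_t$ by Lemma~\ref{lem:quantile}(a). Parts (b), (d) and (e) of that lemma give
$$D_t(z_{t+1})+n^{-\alpha}h_t\le Cr_{t-1}.$$
For $j<t$, \eqref{eq:Dlower} gives $D_t(z_j)\ge\Lambda w_j+w_t\xi_{z_tz_j}$. Apply property (ii) of step $t-1$, the relation $w_t\asymp h_t$, and the AM--GM inequality to obtain
$$D_t(z_j)\ge\frac{\sqrt{h_tr_{t-1}}}{C\ln^{20}n}\ge\frac{e^{\kappa L/4}}{C\ln^{20}n}\,r_{t-1}.$$
The same bound holds for $j=t$, because $D_t(z_t)\ge\Lambda w_t$. The factor in front of $r_{t-1}$ tends to infinity, which completes the proof.
\end{proof}

\lemcollapse*
\begin{proof}
Use Lemma~\ref{lem:margin} with $\alpha=\beta/2$, and write $\bA_j=\bP(\bR_j)$. We show by induction on $t\le T$ that $\bR_1,\dots,\bR_t$ have the stated form and that
$$\hat\bP_t:=(1+\tau'_t)\bP_t=\bP_0+\sum_{j\le t}w'_j\bA_j,$$
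where the weights satisfy the hypothesis of Lemma~\ref{lem:stable} with $\gamma=\beta$. The same weights express $\bS_t$ in terms of $\bS_0,\bR_1,\dots,\bR_t$.

\emph{The direction.} Assume this for some $t<T$. Then $\|\bA_j-\bC_{z_j}\|_1\le4n^{-\beta}$ for $j\le t$. By coldness, \eqref{eq:three} and Lemma~\ref{lem:stable},
$$\bQ(\hat\bP_t)=v_t\oplus v_t-2\lambda\ds\bI+O\big(n^{-\beta+o(1)}h_t\big).$$
The error is $o(n^{-\alpha}h_t)$. By Lemma~\ref{lem:margin}, the minimum of row $x$ can therefore be attained only at $z_{t+1}$ or at $x$. In the second case $x$ is one of the at most $n^{1-\beta}$ points of Lemma~\ref{lem:greedy}(c). The same applies to columns, so $\bR_{t+1}$ has the stated form.

\emph{The step.} For any vector $u$, we have $\langle\bC_z,u\oplus u\rangle=2u_z+\frac2n\sum_xu_x$. Hence coldness, \eqref{eq:three} and Lemma~\ref{lem:basic}(a) give, for $i,j\le t+1$,
$$\langle\bA_j,\bQ(\bP_0)\rangle=4\delta_{z_j}+O(n^{-\beta}\ds),\qquad\langle\bA_i,\bQ(\bA_j)\rangle=2M_{z_iz_j}+O(n^{-\beta}).$$
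Using also $\tr\bP_0\le n^{-1/3}$ and the self-adjointness of $\bQ$,
$$E(\bP_0)=\langle\bP_0,\bQ(\bar\bP)\rangle+O(n^{-\beta}\ds)=\langle\bar\bP,\bQ(\bP_0)\rangle+O(n^{-\beta}\ds)=O(n^{-\beta}\ds).$$
Let $E_0=E(\bP_t)$, $E_1=\langle\bA_{t+1},\bQ(\bP_t)\rangle$ and $E_2=E(\bA_{t+1})$. The above estimates yield
$$E_0=\frac{2\varphi'_t}{(1+\tau'_t)^2}+O(n^{-\beta}h_t),\qquad E_1=-\frac{2p'_t}{1+\tau'_t}+O(n^{-\beta}h_t),\qquad E_2=2b+O(n^{-\beta}).$$
As in \eqref{eq:growth}, both $E_0-E_1$ and $E_2-E_1$ are positive. Thus $E((1-\theta)\bP_t+\theta\bA_{t+1})$ has a unique minimizer $\theta\in(0,1)$, given by $\theta/(1-\theta)=(E_0-E_1)/(E_2-E_1)$. The weight $w'_{t+1}=(1+\tau'_t)\theta/(1-\theta)$ has the form required in Lemma~\ref{lem:stable}. This completes the induction.

\emph{Conclusions.} At time $T$ we have $\tr\bP_T\le n^{-1/3}+Cn^{-\beta}\le n^{-\beta/2}$. The formula for $E_0$ also holds at $t=T$, and with Lemmas~\ref{lem:stable} and~\ref{lem:greedy}(b) it gives $E(\bP_T)\le-\frac85a+o(1)$. So $\bS_T\in\cT_{\beta/2}$.

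Finally, there is a point $x\notin\{z_1,\dots,z_T\}$ with $(\bF_0)_{xx}\le n^{-1/2}$ that the first mapping of $\bR_j$ sends to $z_j$ for every $j\le T$. For $1\le t\le T$,
$$(1+\tau'_t)(\bF_t)_{xx}\le n^{-1/2}<w'_1\le(1+\tau'_t)(\bF_t)_{xz_1},$$
since $w'_1\asymp\ds$. Hence $\bR^\star$ is not a nearest vertex to $\bS_t$.
\end{proof}

The last two proofs use the fact that thinly spread mass contributes little to $E$.

\begin{lemma}\label{lem:diffuse}
Fix $\gamma\in(0,\frac14]$ and let $K=\lfloor n^\gamma\rfloor$. W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $\nu^T\bM\nu=o(1)$ uniformly over vectors $\nu\ge0$ with $\|\nu\|_1\le1$ and $\|\nu\|_\infty\le1/K$.
\item[(b)] Let $\bA\ge0$ have $\|\bA\|_1\le1$ and all row and column sums at most $1/K$. Let $\bP\ge0$ have $\|\bP\|_1\le2$ and $\|\bP\|_\infty\le2/n$. Then $|\langle\bA,\bW(\bP)\rangle|\le C(K^{-1/3}+\tr\bP)$.
\end{enumerate}
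\end{lemma}
\begin{proof}
(a) The vector $K\nu$ is a convex combination of indicators of sets of size at most $K$. By Hoeffding's inequality and a union bound, the sum of $\bM$ over any product of two such sets is $O(K^{3/2}\sqrt{\ln n})$.

(b) By the integrality of network flows, $K\bA$ is a convex combination of partial permutation matrices with at most $K$ ones. Let $\Pi$ be such a matrix, with ones at $(x_i,y_i)$, and let $Z$ be the set of all $x_i$ and $y_i$. Then
$$\bW(\Pi)_{xy}=\frac1m\sum_i(M_{xx_i}M_{yy_i}-N_{xx_i}N_{yy_i})=O(K).$$
Call an off-diagonal entry \emph{large} if its absolute value exceeds $K^{2/3}$. If $x\notin Z$, then conditionally on everything except the distances from $x$ to $Z$, the entry $(x,y)$ is large with probability at most $2e^{-K^{1/3}/C}$, by Hoeffding's inequality. The same holds with the roles of $x$ and $y$ exchanged.

Suppose that there are more than $16K^2$ large entries. We can then greedily list $K$ of them so that each has an index lying outside $Z$ and outside the earlier entries, since fewer than $4K$ indices are excluded at any stage. By successive conditioning, a given list of this kind consists of large entries with probability at most $(2e^{-K^{1/3}/C})^K$. There are at most $(n+1)^{4K}$ choices of $\Pi$ and the list. So w.h.p.\ every $\bW(\Pi)$ has at most $16K^2$ large entries, and then
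$$\frac1K|\langle\Pi,\bW(\bP)\rangle|=\frac1K|\langle\bW(\Pi),\bP\rangle|\le C\Big(K^{-1/3}+\frac{K^2}n+\tr\bP\Big).$$
Finally, $K^2/n\le K^{-1/3}$.
\end{proof}

\lemheavy*
\begin{proof}
Let $\nu=\bF^T\one/n$ and $\nu'=\bG^T\one/n$. These are probability vectors, and
$$E(\bP)=\nu^T\bM\nu+\nu'^T\bM\nu'+\langle\bP,\bW(\bP)\rangle+O(\ds).$$
Let $H$ and $H'$ be the sets on which $\nu$ and $\nu'$, respectively, are at least $n^{-\alpha/10}$. Exchanging $\bF$ and $\bG$ transposes $\bP$ and $\bQ(\bP)$, so it suffices to rule out $|H|\le3$. Assume this, and put
$$\vartheta=\sum_{y\in H}\nu_y,\qquad\zeta=\Big(\sum_{x\in H'}\nu_x'^2\Big)^{1/2}.$$

\emph{The first two terms.} Use Lemma~\ref{lem:diffuse}(a) with $\gamma=\alpha/10$ for pairs of indices outside $H$, and $M_{xy}\ge\Lambda I_{xy}-a$ for all other pairs. Do the same for $H'$. This gives
$$\nu^T\bM\nu\ge\tfrac13\Lambda\vartheta^2-2a\vartheta-o(1),\qquad\nu'^T\bM\nu'\ge\Lambda\zeta^2-a-o(1).$$

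\emph{The third term.} Since $\tr\bP=o(1)$, Lemma~\ref{lem:diffuse}(b) lets us replace by zero the columns of $\bF$ outside $H$ and those of $\bG$ outside $H'$, at a cost of $o(1)$. The remaining terms quadratic in $\bF$ or in $\bG$ are $O((|H|^2+|H'|^2)n^{-1/2})=o(1)$, by the spectral bounds. Hence
$$\langle\bP,\bW(\bP)\rangle=\frac2{mn^2}\sum_{y\in H}\sum_{x\in H'}\big((\bM\bF)_{xy}(\bM\bG)_{yx}-(\bN\bF)_{xy}(\bN\bG)_{yx}\big)+o(1).$$

Put $u=\ell/2$ and $\chi=\cosh u$. The off-diagonal entries of $\bM$ and $\bN$ are at most $\chi-1$ and $\sinh u$ in absolute value. By Lemma~\ref{lem:basic}(b) and $|H'|\ds=o(1)$, the rows of $\bM$ indexed by $H'$ form a matrix of squared spectral norm at most $(s^2+o(1))n$. Thus, for $y\in H$,
$$\sum_{x\in H'}\Big(\frac{(\bM\bF)_{xy}}n\Big)^2\le(s^2+o(1))\nu_y,\qquad\frac{|(\bM\bG)_{yx}|}n\le(\chi-1+o(1))\nu'_x\quad(x\in H'),$$
and similarly for $\bN$. By the Cauchy--Schwarz inequality and $|H|\le3$,
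$$\langle\bP,\bW(\bP)\rangle\ge-2\Gamma\zeta\sqrt{3\vartheta}-o(1),\qquad\Gamma=\frac{s(\chi-1)+s_N\sinh u}{m}.$$

\emph{The constants.} We have
$$s^2+s_N^2=m(\chi-m),\qquad(\chi-1)^2+\sinh^2u=2\chi(\chi-1),\qquad\Lambda=(\chi-1)(2\chi+1)^2.$$
Another use of the Cauchy--Schwarz inequality, together with $a\ge u^2/6$, gives
$$\frac{\Gamma^2}{\Lambda}\le\frac{\chi-m}{m}\cdot\frac{2\chi}{(2\chi+1)^2}\le\frac29(u\coth u-1)\le\frac{2u^2}{27}\le\frac49a.$$
Adding the three bounds, minimizing over $\zeta$ and using $\Lambda\ge27a$, we obtain
$$E(\bP)\ge a\Big(-1+9\vartheta^2-\frac{10}3\vartheta\Big)-o(1)\ge-\frac{106}{81}a-o(1).$$
This contradicts $E(\bP)\le-\frac32a$.
\end{proof}

\lemtrap*
\begin{proof}
Let $\bS\in\cT_\alpha$ and $\nu=\bF^T\one/n$. If $\bR^\star$ were a nearest vertex, we would have $F_{xx}\ge F_{xy}$ for all $x,y$. Then $\tr\bP\ge\|\nu\|_\infty\ge n^{-\alpha/10}$ by Lemma~\ref{lem:heavy}, a contradiction.

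The line search does not increase $E$, and the trace is linear. For invariance it therefore suffices to show that both mappings of a descent direction $(f,g)$ at $\bS$ have $o(n^{1-\alpha})$ fixed points. By symmetry we treat only $f$. The point $f(x)$ minimizes $v(y)+W_{xy}$ over $y$, where $v=\delta+\bM\nu$ and $\bW=\bW(\bP)$.

\emph{The distribution of $v$.} Let $Z=\{z:\nu_z\ge n^{-1/2}\}$, so that $|Z|\le\sqrt n$, and let $v'(y)=\sum_{z\in Z}\nu_zM_{yz}$. The spectral bound gives $\|v-v'\|_2^2=O(\sqrt n)$. Hence $|v-v'|\le n^{-\alpha}$ outside a set of $O(n^{3/5})$ points.

Let $\Psi$ be the distribution function of $\sum_{z\in Z}\nu_z(\xi_z-a)$, where the $\xi_z$ are independent copies of an off-diagonal $\xi_{xy}$. For a deterministic $Z$, the vectors $(M_{yz})_{z\in Z}$ with $y\notin Z$ are independent and identically distributed. Apply the Vapnik--Chervonenkis inequality with deviation $\frac12n^{-1/5}$, and take a union bound over all sets of size at most $\sqrt n$. W.h.p., simultaneously for all $\nu$ and $u$,
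\begin{equation}\label{eq:vc}
\big|\#\{y:v'(y)\le u\}-n\Psi(u)\big|\le n^{4/5}.
\end{equation}

\emph{Locating the fixed points.} Choose $u$ with $\Psi(u)=3n^{-1/5}$. By \eqref{eq:vc}, at least $n^{4/5}$ points $y$ have $v(y)\le u+n^{-\alpha}$. Since $\|\bW\|_2\le Cn\|\bP\|_2\le C\sqrt n$, only $O(n^{1+2\alpha})$ entries of $\bW$ exceed $n^{-\alpha}$. So for all but $O(n^{1/5+2\alpha})$ points $x$,
$$\min_y\big(v(y)+W_{xy}\big)\le u+2n^{-\alpha}.$$
Lemma~\ref{lem:diffuse}(b) with $\gamma=\frac14$, applied to diagonal matrices $\bA$ with $K$ entries equal to $1/K$, shows that $W_{xx}\ge-Cn^{-\alpha}$ for all but $n^{1/4}$ points. Thus, with $O(n^{3/5})$ exceptions, $f(x)=x$ implies $v'(x)\le u+\zeta$, where $\zeta=Cn^{-\alpha}$. By \eqref{eq:vc}, $f$ has at most $n\Psi(u+\zeta)+O(n^{4/5})$ fixed points.

\emph{Using the four columns.} Write the variable defining $\Psi$ as $V_1+V_2$, where $V_1=\sum\nu_z\xi_z$ runs over four points with $\nu_z\ge n^{-\alpha/10}$ and $V_2$ is independent of $V_1$. Such points exist by Lemma~\ref{lem:heavy}. By \eqref{eq:smallball},
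$$\Prob[V_1\le2\zeta]\le C(\zeta n^{\alpha/10})^2,\qquad\Prob[V_1\le\zeta]\ge\zeta^2/C.$$
Also $\Prob[V_2\le u-\zeta]\,\Prob[V_1\le\zeta]\le\Psi(u)$. Therefore
$$\Psi(u+\zeta)\le\Prob[V_1\le2\zeta]+\Prob[V_2\le u-\zeta]\le Cn^{-9\alpha/5}+Cn^{2\alpha-1/5}.$$
As $\alpha\le\frac1{20}$, this is $o(n^{-\alpha})$, and $f$ has $o(n^{1-\alpha})$ fixed points.
\end{proof}

\end{appendices}

\end{document}
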